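# One Proper Score with Spare Capacity: The Information Price of Many Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained with one proper score can lose a factor, the proper-majorant distortion, against the predictor that best protects the worst of several decision tasks. We ask how much additional capacity removes this loss, measuring capacity by the mutual information between context and report. For arbitrary tasks, multiplying a large capacity by $\lambda$ divides the excess factor by $\lambda$, and this law is sharp. Among scores of finite distortion, breaking even on orthogonal two-action tasks costs asymptotically one bit per task. For quadratic tasks in dimension $d$, the least break-even surplus among these scores equals a Gaussian variational gap up to $O(d)$. Its worst case is $\frac d2\log\log d+O(d)$ nats. On a single family of smooth tasks, every distortion-optimal score needs at least $(\frac12-o(1))d\log d$ nats, the best finite-distortion score needs $\frac d2\log\log d+O(d)$, and a score with purely singular curvature needs at most $13d$. Finally, with $K$ outcomes, the Brier score breaks even against all bounded tasks at once with $O(K)$ extra nats, although that target has infinite distortion.

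## 1 Introduction

A forecaster whose training loss is poorly matched to its users can redesign the loss or enlarge the model. Anonymous (2026) determines how far the first remedy can go. We study the exchange rate between the two: how much more capacity does a score-trained predictor need to serve the users as well as a predictor optimized directly for them?

We use the objects of that paper. Reports and truths lie in a compact convex set $\mathcal P$ of distributions on $K$ outcomes. A convex entropy $F$ with a selected subgradient $f$ defines a proper score, whose conditional excess risk is

$$D_F(p,q)=F(p)-F(q)-\langle f(q),p-q\rangle .$$

Task $j$ has a convex entropy $G_j$, which absorbs its weight, and regret $D_{G_j}$. Given a strictly convex $C^1$ baseline $F_0$ and $\varepsilon>0$, the target is

$$T(p,q)=\varepsilon D_{F_0}(p,q)+\max_{1\le j\le m}D_{G_j}(p,q). \tag{1}$$

A score is a *majorant with factor $\kappa<\infty$* if $T\le D_F\le\kappa T$. The least factor is the distortion $\kappa^\star$. Anonymous (2026) proves that $\kappa^\star$ is the best worst-case ratio between the target risks of the score minimizer and the target minimizer in the same class.

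We let the classes differ. Let $\mathcal H_C$ contain all randomized predictors whose report $Q$ satisfies $I(X;Q)\le C$, where $X$ is the context. Information is measured in nats. With $p_X$ the conditional truth, write

$$\mathcal R_T(Q)=\mathbb E\,T(p_X,Q),\qquad \mathcal R_T^\star(C)=\inf_{Q\in\mathcal H_C}\mathcal R_T(Q).$$

A predictor is *score-optimal at capacity $C$* if it minimizes $\mathcal R_F(Q)=\mathbb E D_F(p_X,Q)$ over $\mathcal H_C$. We compare its target risk with $\mathcal R_T^\star(C_0)$ for $C_0\le C$. The score is chosen before the population and both capacities.

For every majorant, the excess factor $\kappa-1$ shrinks by the ratio $(C_0+\log m)/(C+\log m)$ (Theorem 2.2). This is asymptotically sharp, so no fixed multiple of capacity breaks even for all task families (Theorem 2.3). For a given family, however, a fixed additive surplus can suffice on every population and at every capacity. We determine its leading order for orthogonal two-action tasks and characterize it up to $O(d)$ for all quadratic tasks (Theorems 3.2 and 3.3).

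The surplus ranks scores differently from distortion. For quadratic tasks, no entropy has smaller distortion than the best quadratic one. Yet a score assembled entirely from hard thresholds can have asymptotically smaller surplus than every majorant (Theorem 4.1 and Corollary 4.2).

## 2 Regret transfer across capacities

Throughout, subgradient selections are bounded and Borel, so entropies are continuous. Populations are arbitrary Borel laws. Put $Z=p_X$. Risks depend only on the joint law of $(Z,Q)$, and $I(Z;Q)\le I(X;Q)$. We may therefore take the context to be $Z$.

If a report $Q$ is measurable for a $\sigma$-field $\mathcal G$ and $\bar Z=\mathbb E[Z\mid\mathcal G]$, expanding the divergence gives

$$\mathbb E[D_F(Z,Q)\mid\mathcal G]=\mathbb E[F(Z)\mid\mathcal G]-F(\bar Z)+D_F(\bar Z,Q). \tag{2}$$

Replacing $Q$ by $\mathbb E[Z\mid Q]$ thus increases neither score risk nor information. For a strictly proper score, every optimal predictor is *calibrated*: $\mathbb E[Z\mid Q]=Q$. Optimal predictors exist (Appendix A).

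**Lemma 2.1 (Marginal price of information).** *Let $Q$ be optimal at capacity $C>0$ for a convex entropy $F$. There is $s\ge0$ with the following properties.*

1. *Every predictor $Q'$ of finite information satisfies $\mathcal R_F(Q)-\mathcal R_F(Q')\le s\,(I(Z;Q')-C)$.*
2. *Every signal $L$ with $I(Z;L\mid Q)<\infty$ satisfies $\mathbb E D_F(\mathbb E[Z\mid Q,L],Q)\le s\,I(Z;L\mid Q)$.*
3. *Suppose $\mathcal R_F(Q)>0$. Then $s>0$. If $D_F(p,q)\ge\phi$ whenever $\langle w,p-q\rangle\ge u$, then*
$$\Pr\{\langle w,Z-Q\rangle\ge u\}\le e^{1-\phi/s}.$$

Here $-s$ is a slope of the optimal score risk as a function of capacity. The third statement holds because a rare event is cheap to reveal, so an optimal predictor cannot lose much by ignoring it.

**Theorem 2.2 (Capacity transfer).** *Let $F$ be a majorant with factor $\kappa$. If $Q$ is score-optimal at capacity $C>0$ and $0\le C_0\le C$, then*

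$$\mathcal R_T(Q)\le\left(1+(\kappa-1)\frac{C_0+\log m}{C+\log m}\right)\mathcal R_T^\star(C_0). \tag{3}$$

*Proof.* Take $Q^*\in\mathcal H_{C_0}$, conditionally independent of $Q$ given $Z$. Write $r=\mathcal R_T(Q)$, $r^*=\mathcal R_T(Q^*)$, and $D_j=\varepsilon D_{F_0}+D_{G_j}$. Let $J$ maximize $D_j(Z,Q)$, and put $\bar Z=\mathbb E[Z\mid Q,Q^*,J]$.

The signal $(Q^*,J)$ carries at most $C_0+\log m$ nats about $Z$ given $Q$. Identity (2) for each $D_j$ and Lemma 2.1(2) give

$$r-r^*\le\mathbb E[D_J(Z,Q)-D_J(Z,Q^*)]\le\mathbb E D_J(\bar Z,Q)\le\mathbb E D_F(\bar Z,Q)\le s(C_0+\log m).$$

Lemma 2.1(1) gives $s(C-C_0)\le\mathcal R_F(Q^*)-\mathcal R_F(Q)\le\kappa r^*-r$. Eliminating $s$ yields

$$(r-r^*)(C+\log m)\le(\kappa-1)(C_0+\log m)\,r^*.$$

Take the infimum over $Q^*$. ∎

The task sum $\varepsilon F_0+\sum_jG_j$ is always a majorant with factor $m$. No better choice of majorant improves the resulting law uniformly.

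**Theorem 2.3 (Sharp multiplicative law).** *Fix $m\ge2$, $\lambda\ge1$ and $\delta>0$. For arbitrarily large $C_0$, there are $m$ finite-action tasks with the following property. For every majorant, some finite population has a score-optimal predictor $Q$ at capacity $\lambda C_0$ with*

$$\mathcal R_T(Q)>\left(1+\frac{m-1}{\lambda}-\delta\right)\mathcal R_T^\star(C_0).$$

In the construction, one user has an error that is too expensive to remove. Reducing the other users' errors below that level lowers the score risk but leaves the target unchanged. The score spends almost all its capacity in this way (Appendix B). At $\lambda=1$, the theorem shows that the factor $m$ arises from a capacity constraint alone, without an adversarial list of hypotheses.

## 3 Sharp surplus bounds

**Definition 3.1 (Break-even surplus).** The surplus $B(F)$ is the infimum of $b\ge0$ such that $\mathcal R_T(Q)\le\mathcal R_T^\star(C_0)$ for every population, every $C_0\ge0$, and every predictor $Q$ that is score-optimal at a capacity $C>C_0+b$. Let $B^\star$ be the infimum of $B(F)$ over majorants.

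Rescaling $F$ or $T$ leaves the surplus unchanged.

Consider first the orthogonal two-action tasks $G_j(p)=|\langle v_j,p-p_0\rangle|$. Here $p_0$ is interior to the simplex and $v_1,\dots,v_m$ are orthonormal tangent vectors.

**Theorem 3.2 (One bit per orthogonal task).** *For these tasks, uniformly in the baseline and $\varepsilon$,*

$$(1-o(1))\,m\log2\le B^\star\le m\log2\qquad(m\to\infty).$$

For the upper bound, use the task sum. Reveal a comparator's report together with the $m$ correct actions, and report the conditional mean. Each $G_j$ is affine on each action region, so by (2) all task regrets vanish in expectation and the baseline risk does not increase. The optimal score risk, which bounds the target risk, is therefore at most the comparator's target risk. Appendix B shows that no majorant saves a constant fraction of these bits.

Now consider quadratic tasks on a $d$-dimensional affine chart with nonempty interior. Let $F_0(z)=\frac12z^\top A_0z$ and $G_j(z)=\frac12z^\top A_jz$, where $A_0\succ0$ and $A_j\succeq0$. Then

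$$T(z,z')=\tfrac12\|z-z'\|^2,\qquad \|v\|^2=\varepsilon v^\top A_0v+\max_jv^\top A_jv .$$

Let $\mathcal K$ be the unit ball of this norm. Let $\nu$ be the probability law with density proportional to $e^{-\|v\|^2}$. For $M\succ0$, define $F_M(z)=\frac12z^\top Mz$ and

$$\Delta(M)=\min_{\sigma>0}\mathrm{KL}\big(N(0,\sigma^2M^{-1})\,\big\|\,\nu\big),\qquad\Delta^\star=\inf_{M\succ0}\Delta(M).$$

**Theorem 3.3 (Gaussian variational characterization).** *There is a universal constant $c_0$ such that every quadratic family satisfies*

$$\Delta^\star\le B^\star\le\Delta^\star+c_0d. \tag{4}$$

*More precisely, $B(F_M)\le\Delta(M)+c_0d$. Conversely, $B(F)\ge\Delta(M)$ for every strictly convex entropy having a second-order expansion with Hessian $M\succ0$ at some interior point.*

At high capacity on a uniform population, the score-optimal error is nearly Gaussian, whereas the target prefers errors shaped like $\nu$. This gives the lower bound. For the upper bound, Lemma 2.1 shows that the score-optimal error is sub-Gaussian on *every* population and at *every* capacity. The uniform high-capacity case is therefore worst up to $O(d)$ (Appendix C).

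A score attaining the upper bound in (4) is found by minimizing the convex function $A\mapsto\mathbb E\|Ag\|^2-\log\det A$ over $A\succ0$, with $g$ standard Gaussian, and taking $M=A^{-2}$.

**Corollary 3.4 (Worst quadratic family).** *The supremum of $B^\star$ over quadratic families in dimension $d\ge3$, with any number of tasks, is $\frac d2\log\log d+O(d)$.*

The upper-bound argument also applies when no majorant exists. On the full simplex, take $F_0=\frac12\|\cdot\|_2^2$ and $\varepsilon\le1$. Replace the maximum in (1) by the supremum over all finite-action tasks with losses in $[0,1]$ and all their Bayes decoders.

**Corollary 3.5 (All bounded tasks).** *This target has no majorant, but the Brier score has surplus $O(K)$.*

## 4 Hard scores for smooth tasks

The lower bound in Theorem 3.3 needs one point of nondegenerate curvature. Strict propriety does not provide such a point. On $[0,1]^d$, with $\theta=1/(8+\log d)$, define

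$$F_{\mathrm{dy}}(z)=\sum_{i=1}^d\ \sum_{k\ge0}(2\theta)^k\sum_{c\in2^{-k}\mathbb Z\cap[0,1]}(z_i-c)_+ . \tag{5}$$

Select left derivatives. They are bounded because $4\theta<1$. The knots are dense, so the score is strictly proper, and all its curvature lies on decision boundaries.

**Theorem 4.1 (Dyadic score).** *Fix a quadratic family and a centered parallelepiped $\Pi\subseteq\mathcal K$. In coordinates adapted to $\Pi$,*

$$B(F_{\mathrm{dy}})\le\log\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\Pi}+12d.$$

*If $A_0,\dots,A_m$ are diagonal in a common basis, a suitable $\Pi$ gives $B(F_{\mathrm{dy}})\le13d$.*

A quadratic score leaves Gaussian errors, whose largest coordinate exceeds a typical one by a factor of order $\sqrt{\log d}$. Shrinking all coordinates by that factor costs $\frac d2\log\log d$ nats. The rapidly decreasing weights in (5) instead make the predictor resolve all coordinates to nearly the same precision (Appendix D).

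One family separates the three approaches. Put $k=\lceil d/\log d\rceil$ and $n=d-k$, and write $z=(x,y)\in\mathbb R^n\times\mathbb R^k$. Take $A_0=I$, $\varepsilon=1/d$, and the tasks

$$\tfrac12x_1^2,\ \dots,\ \tfrac12x_n^2,\ \tfrac12\|y\|_2^2. \tag{6}$$

**Corollary 4.2 (Three prices for one target).** *For the tasks (6), as $d\to\infty$:*

| Score | Surplus in nats |
|---|---|
| Every majorant with factor $\kappa^\star$ | at least $(\frac12-o(1))\,d\log d$ |
| The best majorant | $\frac d2\log\log d+O(d)$ |
| The dyadic score | at most $13d$ |

The middle value is attained by a reweighted task sum with factor $(1+o(1))\kappa^\star$. Scores that distortion barely distinguishes can thus have surpluses of different orders.

## 5 Related work

Anonymous (2026) introduces the target (1) and its distortion. The finite-action families used here come from that paper, as does the method of examining a majorant near a decision boundary or an Alexandrov point. Its guarantee compares predictors within one class. Our bounds quantify what a larger class gains and when it reaches factor one.

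Information-constrained prediction underlies the information bottleneck (Tishby et al., 1999), rational inattention (Sims, 2003), and Bregman rate–distortion theory (Banerjee et al., 2005). Lemma 2.1 is a convenient form of the classical Lagrangian optimality conditions (Csiszár, 1974). Błasiok et al. (2024) use diminishing returns in network size to derive multicalibration from loss minimization. Theorem 2.2 rests on the related idea that an optimal predictor gains little from appending a comparator.

The closest work in source coding is that of Niesen et al. (2008). For a given source, they characterize what a code meeting one distortion constraint guarantees under another distortion. Lapidoth (1997) and Kanabar & Scarlett (2022) study encoders that use the wrong distortion. Harbuzova et al. (2026) bound the rate cost of making a codebook universal over quadratic metrics. We choose the training distortion among proper scores and bound its rate cost uniformly over sources and rates.

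The additive-noise comparison comes from rate-loss arguments (Ziv, 1985; Zamir, 1996), and the high-capacity calculation follows Linder & Zamir (1994). Convexity of Gaussian variational approximation is known (Challis & Barber, 2013). We use two geometric results without reproving them: the sub-Gaussian comparison of Talagrand (1987), in the form of van Handel (2025), and the mean-width bound of Paouris & Pathak (2026); see also Bizeul (2026).

## 6 Conclusion and limitations

Extra capacity reduces the cost of using one proper score at a sharp general rate. For the structured families studied here, a fixed surplus removes that cost entirely.

The results concern exact population minimizers, and mutual information is an idealized measure of model size. The characterization (4) leaves an additive $O(d)$ term. Our lower bounds cover all majorants, and the quadratic one also covers every strictly proper score with a nondegenerate point. We prove no lower bound for the remaining scores. In particular, we leave open whether some strictly proper score has surplus $O(d)$ for each quadratic family.

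## A Score-optimal predictors

We write $H$ for discrete entropy and $h$ for differential entropy.

### A.1 Proof of Lemma 2.1

Mutual information is convex in the channel, and risk is linear. The optimal risk $\varphi(C)$ is therefore finite, convex and nonincreasing. Let $-s$ be a subgradient at $C>0$. Then

$$\mathcal R_F(Q')\ge\varphi(I(Z;Q'))\ge\varphi(C)-s(I(Z;Q')-C),$$

which is the first statement.

For the second, take $Q'=\mathbb E[Z\mid Q,L]$. Its information is at most $C+I(Z;L\mid Q)$, and (2) gives $\mathcal R_F(Q)-\mathcal R_F(Q')=\mathbb E D_F(Q',Q)$.

Fine quantization makes the risk arbitrarily small, so $s=0$ forces $\mathcal R_F(Q)=0$. For the tail bound, let $L$ indicate the event $\{\langle w,Z-Q\rangle\ge u\}$, and let $a$ be its probability. On this event, $\langle w,Q'-Q\rangle\ge u$ also. Hence $a\phi\le sH(L)\le sa\log(e/a)$. ∎

### A.2 Existence and local limits

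Fix the law of $Z$. The calibrated joint laws with $I(Z;Q)\le C$ form a nonempty weakly compact set. Indeed, mutual information is lower semicontinuous, and calibration means that $\mathbb E[(Z-Q)\psi(Q)]=0$ for all continuous $\psi$. On this set the risk is the continuous functional $\mathbb EF(Z)-\mathbb EF(Q)$. An optimum therefore exists.

**Lemma A.1 (Local limit).** *Let $F$ be strictly convex, $z_0$ interior, and $\xi$ a bounded random vector. Suppose positive multiples of $x\mapsto F(z_0+tx)$, less affine functions, converge locally uniformly to $F_*$ as $t\downarrow0$. Let $z_0+t\zeta_t$ be score-optimal at capacity $C$ for the population $z_0+t\xi$. Along some sequence $t\downarrow0$, the pair $(\xi,\zeta_t)$ converges in law to $(\xi,\zeta)$, where $\zeta$ is calibrated and optimal for $F_*$ at capacity $C$.*

*Proof.* Call the rescaled entropies $F_t$. The pair $(\xi,\zeta_t)$ maximizes $\mathbb EF_t(\zeta_t)$ over a compact set of calibrated laws that does not depend on $t$. These functionals converge uniformly, so every limit point maximizes $\mathbb EF_*(\zeta)$. ∎

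## B Finite-action lower bounds

### B.1 The limiting score

Both constructions use sums of components $|\langle v_\ell,p-p_0\rangle|$ with orthonormal $v_\ell$. Work in the slice $p(x)=p_0+\frac12\sum_\ell x_\ell v_\ell$. Up to a linear term, component $\ell$ is $(x_\ell)_+$.

For a majorant $F$, the convex functions $(F(p(tx))-F(p_0))/t$ converge locally uniformly to the directional derivative $F_*$. If $x,x'$ lie in one open orthant, all task regrets vanish, so $D_F(p(tx),p(tx'))=o(t)$. By (2), $F_*$ has no Jensen gap within an orthant and is therefore linear on each closed orthant. Thus, up to a linear term,

$$F_*(x)=\sum_\ell c_\ell(x_\ell)_+ .$$

Comparing the Jensen gaps of $F$ and of a task containing component $\ell$ between $p(\pm te_\ell)$ gives $c_\ell\ge1$.

For a finite-valued $\xi$, let $\zeta$ be the limit from Lemma A.1. Let $s$ be its marginal price for $F_*$ on a large box.

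A *spike of amplitude $a$* on an index set $S$ is generated by choosing $U$ uniformly in $S$. We set $\xi_U=a$, and $\xi_\ell=-a$ for the other $\ell\in S$. It is always independent of the remaining coordinates. Put

$$\pi_\ell=\Pr(U=\ell\mid\zeta),\qquad I_S=I(U;\zeta),\qquad\gamma_S=\mathbb E\max_\ell\pi_\ell .$$

Calibration gives $\zeta_\ell=a(2\pi_\ell-1)$. The expected regret of component $\ell$ is therefore

$$r_\ell=\mathbb E(\xi_\ell)_+-\mathbb E(\zeta_\ell)_+=a\big(|S|^{-1}-\mathbb E(2\pi_\ell-1)_+\big)\ge0 .$$

Since $\sum_\ell(2\pi_\ell-1)_+\le\max_\ell\pi_\ell$, this formula and Fano's inequality give

$$\sum_{\ell\in S}r_\ell\ge a(1-\gamma_S),\qquad\gamma_S\le\frac{I_S+\log2}{\log|S|}. \tag{7}$$

**Lemma B.1 (Revealing and forgetting).** *If $c_\ell\ge c$ on $S$, then $ca(1-\gamma_S)\le s(\log|S|-I_S)$. If $c_\ell\le c$ on $S$, then $sI_S\le ca\gamma_S$.*

*Proof.* Replacing the $S$-coordinates of $\zeta$ by those of $\xi$ adds at most $H(U\mid\zeta)=\log|S|-I_S$ nats. In the first case it saves at least $ca(1-\gamma_S)$. Apply Lemma 2.1(1).

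In the second case, redraw $\zeta$ from its conditional law given $\xi_{S^c}$, then set its $S$-coordinates to $-a$. By independence, the new information is at most $I(\xi_{S^c};\zeta)\le C-I_S$. Regrets outside $S$ are unchanged. The risk rises by $\sum_{\ell\in S}c_\ell a\,\mathbb E(2\pi_\ell-1)_+\le ca\gamma_S$. Apply Lemma 2.1(1) again. ∎

### B.2 Proof of Theorem 2.3

Choose $\beta>\lambda/(m-1)$ and $0<a<1/\beta$ with $a>(m-1)/\lambda-\delta/2$. For large $N$, put

$$C_0=\log N,\qquad N'=\lceil N^\beta\rceil,\qquad N''=\lceil e^{C_0^2}\rceil,\qquad L=N+N'+N''.$$

Take $K=2mL+1$. Give each task its own block of $2L$ components, and let $G_j$ be their sum.

Fix a majorant. In each block, find the $L$th smallest coefficient $c_\ell$. Let $c$ be the least of these values, and relabel so that block 1 attains it. Place independent spikes as follows:

- In block 1, choose disjoint sets $A,E$ of sizes $N,N''$ on which $c_\ell\le c$. Give them amplitudes $a$ and $1$.
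- In each block $j\ge2$, choose $S_j$ of size $N'$ on which $c_\ell\ge c$. Give it amplitude $1$.

Set the unused coordinates to $-1$, and use the population $p(t\xi)$.

A comparator reports the $A$-coordinates correctly and $-1$ elsewhere. It uses $C_0$ nats, and every task has regret $t$. Hence $\mathcal R_T^\star(C_0)\le t+o(t)$.

Now consider $\zeta$ at capacity $\lambda C_0$. Independence gives $I_A+I_E+\sum_jI_{S_j}\le\lambda C_0$. So some $S=S_j$ has $I_S\le\lambda C_0/(m-1)$, and $\log N'-I_S\to\infty$ as $N\to\infty$. Revealing $S$ and using (7),

$$s\ge\frac{c}{\log N'}\left(1-\frac{\log2}{\log N'-I_S}\right)=\frac{(1-o(1))c}{\beta C_0}.$$

Forgetting $A$ gives $sI_A\le ca(I_A+\log2)/C_0$. Since $a<1/\beta$, it follows that $I_A=O(1)$ and $\gamma_A\to0$. Also $\gamma_E\le(\lambda C_0+\log2)/C_0^2\to0$. These estimates are uniform over majorants.

The target risk is at least the expected regret of task 1. For fixed $N$, this regret divided by $t$ converges along the sequence of Lemma A.1 to at least $a(1-\gamma_A)+1-\gamma_E$. Take $N$ large, and then $t$ small. ∎

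### B.3 Lower bound in Theorem 3.2

Fix $\eta\in(0,1)$. Let $S$ index the $N=\lceil\sqrt m\rceil$ smallest coefficients, and let $c$ be the largest among them. Place a spike of amplitude $2$ on $S$. Outside $S$, let the $\xi_\ell$ be independent and uniform on $\{\pm c/c_\ell\}$. These have magnitude at most one, so revealing the spike gives $\mathcal R_T^\star(\log N)\le t+o(t)$.

Take $C=(1-\eta)(m-N)\log2$. Some $\ell\notin S$ has $H(\xi_\ell\mid\zeta)\ge\eta\log2$. By Fano's inequality, its sign has Bayes error at least some $\eta'>0$ depending only on $\eta$. It contributes at least $c\eta'$ to the score risk and can be revealed with one bit. Thus $s\ge c\eta'/\log2$.

Forgetting $S$ gives $sI_S\le2c(I_S+\log2)/\log N$. Hence $\gamma_S\to0$, uniformly over majorants.

Task $U$ has regret $2t$ whenever coordinate $U$ of the report is negative. This event is open, and in the limit

$$\Pr(\zeta_U\ge0)=\mathbb E\sum_\ell\pi_\ell\mathbf 1\{\pi_\ell\ge\tfrac12\}\le2\gamma_S .$$

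Along the sequence, the target risk is therefore at least $(2-4\gamma_S)t-o(t)$. For large $m$, this exceeds $\mathcal R_T^\star(\log N)$. Hence $B(F)\ge C-\log N$, and $\eta$ was arbitrary. ∎

## C Quadratic tasks

Let $G\sim N(0,M^{-1})$ and $\ell^2=\mathbb E\|G\|^2$. The normalizer of $\nu$ is $\Gamma(1+d/2)\operatorname{vol}\mathcal K$. Optimizing over $\sigma$ gives

$$\Delta(M)=\log\operatorname{vol}\mathcal K+d\log\ell-h(G)+\rho_d, \tag{8}$$

where $\rho_d=\log\Gamma(1+d/2)+\frac d2\log(2e/d)$ is nonnegative and $O(\log(d+1))$. Equivalently, the dilate of $\nu$ with mean squared norm $\ell^2$ has entropy $h(G)+\Delta(M)$.

Gibbs' inequality against the density proportional to $e^{-d\|v\|/\mu}$, together with $d!\le d^d$, gives

$$\mathbb E\|V\|\le\mu\quad\Longrightarrow\quad h(V)\le\log\operatorname{vol}\mathcal K+d\log(e\mu). \tag{9}$$

### C.1 Upper bound in Theorem 3.3

We use Theorem 1.1 of van Handel (2025). Suppose $W$ is centered and $\Pr\{|\langle w,W\rangle|>x\}\le2e^{-x^2/2}$ for all Euclidean unit vectors $w$ and $x\ge0$. Then $\mathbb E\psi(W)\le\mathbb E\psi(c_1g)$ for every convex $\psi$, where $g$ is standard Gaussian and $c_1$ is universal.

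**Proposition C.1.** *Let $\|\cdot\|$ be any norm and $r\in\{1,2\}$. Suppose a positive multiple of $T(p,q)$ lies between $\|p-q\|^r$ and $\Lambda\|p-q\|^r$. Then $B(F_M)\le\Delta(M)+d\log\Lambda+c_0d$.*

*Proof.* Change coordinates so that $M=I$. Let $Q$ be score-optimal at capacity $C$, and suppose some $Q^*\in\mathcal H_{C_0}$ has smaller target risk. We bound $C-C_0$.

The error $W=Z-Q$ is centered and is not almost surely zero. For unit $w$, Lemma 2.1(3) gives

$$\Pr\{|\langle w,W\rangle|>2\sqrt s\,x\}\le\min\{1,2e^{1-2x^2}\}\le2e^{-x^2/2}.$$

The comparison theorem yields $\mathbb E\|W\|^2\le4c_1^2s\ell^2$. Since $Q^*$ has smaller target risk, $\mathbb E\|Z-Q^*\|\le2c_1\Lambda\sqrt s\,\ell$.

Consider the signal $L=Z+\sqrt s\,G$, with independent noise. The predictor $\mathbb E[Z\mid L]$ has score risk at most $sd/2$. Lemma 2.1(1) therefore gives $C\le I(Z;L)+d/2$. On the other hand,

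$$I(Z;L)\le C_0+I(Z;L\mid Q^*)\le C_0+h(L-Q^*)-h(\sqrt s\,G).$$

Apply (9) to $L-Q^*$ with $\mu=(1+2c_1)\Lambda\sqrt s\,\ell$. The terms involving $s$ cancel, and (8) gives

$$C-C_0\le\Delta(M)+d\log\Lambda+d\big(\tfrac32+\log(1+2c_1)\big).\qquad\blacksquare$$

For a quadratic family, $\Lambda=1$ and a multiple of each $F_M$ is a majorant. This proves the upper bound in (4).

### C.2 Lower bound in Theorem 3.3

Let $F$ have Hessian $M\succ0$ at $z_0$. Every majorant has such a point, by Alexandrov's theorem and $D_F\ge T$.

Let $\xi$ be uniform on $\Omega=[-\frac12,\frac12]^d$, so that $h(\xi)=0$. For independent integrable noise $V$, Gibbs' inequality gives

$$0\le h(\xi+\sigma V)\le\log\int e^{-\operatorname{dist}(x,\Omega)/\sqrt\sigma}dx+\sqrt\sigma\,\mathbb E\|V\|_2\longrightarrow0\qquad(\sigma\downarrow0). \tag{10}$$

Set $C=I(\xi;\xi+\sigma G)=-h(\sigma G)+o(1)$. For each $\sigma$, apply Lemma A.1 to the populations $z_0+t\xi$, with $F_*=F_M$. Put $W=(\xi-\zeta)/\sigma$.

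Comparing $\zeta$ with $\mathbb E[\xi\mid\xi+\sigma G]$ gives $\mathbb EW^\top MW\le d$. Also $h(\sigma W)\ge h(\xi\mid\zeta)\ge-C$. Consequently,

$$\mathrm{KL}(W\,\|\,G)=h(G)-h(W)+\tfrac12(\mathbb EW^\top MW-d)\le o(1).$$

Pinsker's inequality shows that $W\to G$ in law. Hence $\liminf_{\sigma\downarrow0}\mathbb E\|W\|^2\ge\ell^2$.

Fix $\alpha\in(0,1)$, and let $V$ follow the dilate of $\nu$ with $\mathbb E\|V\|^2=\alpha^2\ell^2$. In rescaled coordinates, the comparator reports $\xi+\sigma V$. If this vector has norm above $2\max_\Omega\|x\|$, it reports $0$ instead. This replacement reduces the error and keeps reports in the chart for small $t$. The comparator uses at most

$$C_0=I(\xi;\xi+\sigma V)=C-\Delta(M)-d\log\alpha+o(1)$$

nats, by (10). Its target risk is at most $\frac12t^2\sigma^2\alpha^2\ell^2$.

For small $\sigma$, and then small $t$ in the chosen sequence, the score-optimal predictor has strictly larger target risk. Thus $B(F)\ge C-C_0$. Let $\sigma\downarrow0$ and $\alpha\uparrow1$. ∎

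### C.3 Proof of Corollary 3.4

Paouris & Pathak (2026) prove that every convex body in $\mathbb R^d$ has a volume-preserving linear image whose spherical mean width is $O(\sqrt{\log d})$ times its volume radius. Apply this to the polar $\mathcal K^\circ$. Santaló's inequality and equivalence of Gaussian moments give a matrix $A$ of determinant one with

$$(\mathbb E\|Ag\|^2)^{1/2}\,(\operatorname{vol}\mathcal K)^{1/d}=O(\sqrt{\log d}).$$

By (8), $\Delta^\star\le\frac d2\log\log d+O(d)$. The classical mean-width bound $O(\log d)$ (Pisier, 1989) already gives this order, with leading constant $1$.

Conversely, suppose $\|v\|\ge\|v\|_\infty$ and $\log\operatorname{vol}\mathcal K\ge-O(d)$. These conditions hold for $A_j=e_je_j^\top$, $A_0=I$ and $\varepsilon\le1/d$. By scaling, write $G=Ag$ with $A\succ0$ and $\det A=1$.

The function $A\mapsto\mathbb E\|Ag\|_\infty^2$ is convex and invariant under conjugation by signed permutations. Averaging over these conjugations gives

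$$\ell^2\ge(\operatorname{tr}A/d)^2\,\mathbb E\|g\|_\infty^2\ge\mathbb E\|g\|_\infty^2=\Omega(\log d).$$

Hence $\Delta^\star\ge\frac d2\log\log d-O(d)$. Apply Theorem 3.3. ∎

### C.4 Proof of Corollary 3.5

The supremum of the regrets is $\max\{\langle a,p\rangle:a\in[-1,1]^K,\ \langle a,q\rangle\le0\}$, which is at most $\|p-q\|_1$. Taking $a=\mathbf 1_E-q(E)\mathbf 1$ with $E=\{y:p_y>q_y\}$ gives $\frac12\|p-q\|_1$. Thus

$$\tfrac12\|p-q\|_1\le T(p,q)\le\tfrac32\|p-q\|_1 .$$

No divergence dominates $T$ near a differentiability point of its entropy, so there is no majorant.

Use the $\ell_1$ norm on the tangent space, of dimension $d=K-1$, and take $M=I$. Dropping one coordinate gives $\operatorname{vol}\mathcal K\le\sqrt K\,2^d/d!$, and Cauchy–Schwarz gives $\ell^2\le Kd$. By (8), $\Delta(I)=O(K)$. Apply Proposition C.1 with $r=1$ and $\Lambda=3$. ∎

## D The dyadic score

### D.1 Proof of Theorem 4.1

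Choose coordinates with $\Pi=[-1,1]^d$, so that $\|v\|\le\|v\|_\infty$. Translate and shrink the chart into $[0,1]^d$, which only rescales $T$.

Let $Q$ be score-optimal at capacity $C$, and suppose $Q^*\in\mathcal H_{C_0}$ has smaller target risk. Then $s>0$. Let $k\ge0$ be the least integer with $\theta^{k+2}<s$, and put $\delta=2^{-k-1}$.

*The error has size $O(\delta)$.* Suppose $k\ge1$, so that $s\le\theta^{k+1}$. If $|p_i-q_i|\ge2^{1-k}u$ with $u\ge1$, some level-$k$ knot separates $p_i$ from $q_i$ and lies at distance at least $2^{-k}u$ from $p_i$. Its hinge alone gives $D_{F_{\mathrm{dy}}}(p,q)\ge\theta^ku$. Lemma 2.1(3) and a union bound give

$$\Pr\{\|Z-Q\|_\infty\ge2^{1-k}u\}\le2d\,e^{1-u/\theta}\le e^{-u}.$$

Integrating yields $\mathbb E\|Z-Q\|_\infty^2\le4^{1-k}(1+4/e)\le(8\delta)^2$. For $k=0$, the last bound is immediate. Since $Q^*$ has smaller target risk, $\mathbb E\|Z-Q^*\|\le8\delta$.

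*The capacity is little more than the entropy of a grid cell.* Let $L$ be the cell of the $\delta$-grid containing $Z$. Hinges of level at most $k+1$ are affine on each cell. By (2), they contribute nothing to the risk of $\mathbb E[Z\mid L]$.

At level $l\ge k+2$, each side of a cell has at most $2^l\delta$ interior knots. Each has unweighted regret at most $\delta$. The risk of $\mathbb E[Z\mid L]$ is therefore at most

$$d\delta^2\sum_{l\ge k+2}(4\theta)^l\le8d\,\theta^{k+2}<8ds.$$

Lemma 2.1(1) gives $C\le H(L)+8d\le C_0+H(L\mid Q^*)+8d$.

*The comparator nearly determines the cell.* Draw $Z'$ uniformly from the cell $L$, independently of everything else given $L$. Then $\mathbb E\|Z'-Q^*\|\le9\delta$, and (9) gives

$$H(L\mid Q^*)=h(Z'\mid Q^*)-d\log\delta\le\log\operatorname{vol}\mathcal K+d\log(9e).$$

Since $\operatorname{vol}\Pi=2^d$ and $8+\log(18e)<12$, the first assertion follows.

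For diagonal tasks, $\mathcal K$ is invariant under coordinate sign changes. Following Lozanovskii (1969), maximize $\prod_iv_i$ over the positive part of $\mathcal K$, and rescale coordinates so that the maximizer is $\mathbf 1$. Then $[-1,1]^d\subseteq\mathcal K$. First-order optimality gives $\mathcal K\subseteq\{\|v\|_1\le d\}$. The volume ratio is at most $d^d/d!\le e^d$. ∎

### D.2 Proof of Corollary 4.2

For $v=(x,y)$, the squared norm lies between $\max\{\|x\|_\infty^2,\|y\|_2^2\}$ and twice this value. Hence $\|v\|\ge\|v\|_\infty$ and

$$\log\operatorname{vol}\mathcal K=-\tfrac k2\log k+O(d)=O(d).$$

Both bounds in Appendix C.3 apply and give the middle row. Theorem 4.1 gives the last row.

The task sum has Hessian $(1+\varepsilon)I$ and factor

$$\kappa_0=\frac{(n+1)(1+\varepsilon)}{1+(n+1)\varepsilon}\sim\frac d2 .$$

Let $M$ be an Alexandrov Hessian of any majorant with factor at most $\kappa_0$. Then $\|v\|^2\le v^\top Mv\le\kappa_0\|v\|^2$. Fix a Euclidean unit vector $y$, and consider $v=(\pm1,\dots,\pm1,\pm y)$.

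The upper inequality gives $v^\top Mv\le(n+1)(1+\varepsilon)$ for every choice of signs. The average over signs is a sum of $n+1$ diagonal terms, each at least $1+\varepsilon$ by the lower inequality. Equality must hold throughout, so the cross terms vanish. As $y$ was arbitrary, $M=(1+\varepsilon)I$ and $\kappa^\star=\kappa_0$.

For $M=I$ we have $\ell^2\ge k$. Theorem 3.3 and (8) give

$$B(F)\ge\Delta(I)\ge\tfrac d2\log k-O(d)=\big(\tfrac12-o(1)\big)d\log d,$$

which is the first row.

Finally, give the last task training weight $w=k/\log d$. The factor is at most $\kappa_0+w=(1+o(1))\kappa^\star$. For this score, $\ell^2=O(\log d)$ and $|h(G)|=O(d)$. Its surplus is therefore $\frac d2\log\log d+O(d)$, as stated after the corollary. ∎
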